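# Gradient Norms at the Optimum Determine the Complexity of Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling can reduce the asymptotic error of stochastic gradient descent from a multiple of $\sigma^2$, the mean square of the gradient norms at the optimum, to a multiple of $\sigma_*^2$, their squared mean. This is known for particular algorithms on smooth problems. We show that the two constants govern the minimax complexity of the problem itself, with no smoothness or Lipschitz assumption. We consider $\mu$-regularized averages of $n$ arbitrary convex functions, accessed through their proximal operators. We give an algorithm that is told nothing about the norms and has squared error $\tilde O(V_m/\mu^2nm^2)$ after $m$ passes. Here $V_m$ is, up to a constant, the smallest variance obtainable by moving probability mass $m/n$ away from the uniform distribution. This rate is optimal over every convex symmetric set of norm vectors. For essentially every individual vector of norms and $m\ge n$, the minimax constant is $\sigma_*^2$ under adaptive sampling and $\sigma^2$ under non-adaptive sampling. As an application, we determine the complexity of smooth finite sums under the first-moment condition associated with ideal importance sampling: it is $\tilde\Theta(n\kappa^{2/5}+n^{3/4}\sqrt\kappa)$.

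## 1. Introduction

The components of a finite sum are rarely equally important. Stochastic reweighted gradient descent (SRG), due to El Hanchi, Stephens & Maddison (2022), exploits this by sampling them according to their recently observed gradient norms. On smooth and strongly convex problems, it replaces the constant $\sigma^2$ in the error of stochastic gradient descent (SGD) by a constant $\sigma_*^2$ that can be $n$ times smaller.

That result leaves open whether $\sigma_*$ measures the difficulty of the problem or only that of one method. For smooth problems, control variates give linear convergence, so neither constant is a real barrier. Without smoothness the norms at the optimum do matter, and splitting and dual coordinate methods have rates governed by $\sigma^2$.

In the nonsmooth setting, however, the reasoning behind SRG fails, because gradient norms near the optimum need not resemble those at the optimum. A constraint can be violated by every iterate and still have multiplier zero. A guess for a global Lipschitz constant is refuted by seeing one large gradient, but a guess for a norm at the optimum is not.

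We show that adaptive sampling achieves the full improvement nonetheless, and that no algorithm achieves more. Our results, all up to logarithmic factors, are as follows.

- **An algorithm.** Reweighted proximal splitting (RPS) applies to arbitrary closed convex components, including constraints. The constant in its error moves from $\sigma^2$ to $\sigma_*^2$ as the number of passes grows from $1$ to $n$.
- **Matching lower bounds.** For every vector of norms whose two largest entries agree, no randomized algorithm improves on $\sigma_*^2$, and none that fixes its indices in advance improves on $\sigma^2$. The speed of the transition is optimal over every convex symmetric class.
- **Linear rates.** Restarting RPS gives the optimal complexity under $q$-th moment smoothness for all $q\in[1,2]$. The case $q=2$ is classical. The case $q=1$ is the one that corresponds to ideal importance sampling.

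## 2. Preliminaries

We consider, for $n\ge2$ and $\mu>0$, the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac\mu2\|x\|^2+\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Our only further assumption is that the minimizer $x^*$ admits subgradients $g_i^*\in\partial f_i(x^*)$ with $\mu x^*+\frac1n\sum_ig_i^*=0$. This is automatic for finite $f_i$. We write $s^*=(\|g_i^*\|)_{i=1}^n$. If the $g_i^*$ are not unique, our upper bounds hold for every choice.

An oracle call takes $(i,x,\eta)$ and returns

$$\operatorname{prox}_{\eta f_i}(x)=\arg\min_v\Big\{\eta f_i(v)+\tfrac12\|v-x\|^2\Big\}.$$

For differentiable $f_i$ it also returns the value and gradient at that point, and $\eta=0$ is allowed. Our lower bounds therefore cover gradient methods too. A *pass* means $n$ calls, distributed over the components in any way. An algorithm is *oblivious* if its sequence of indices does not depend on the oracle's answers. Sampling from a fixed distribution and random reshuffling are both oblivious.

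For $s\in\mathbb R_+^n$, sampling from a distribution $p$ gives a gradient estimator with second moment $n^{-2}\sum_is_i^2/p_i$. Its value at the uniform distribution and its minimum are

$$\sigma^2(s)=\frac1n\sum_is_i^2,\qquad\sigma_*^2(s)=\Big(\frac1n\sum_is_i\Big)^2.$$

Note that $\|x^*\|\le\sigma_*(s^*)/\mu$. For an integer $m\ge1$, we put $k=\min\{m,n\}$ and interpolate between the two constants by

$$V_m(s)=\min\Big\{\frac1n\sum_i\frac{s_i^2}{w_i}\;:\;w_i\ge1,\ \sum_iw_i\le n+k\Big\}.\tag{2}$$

Within a factor of $2$, this is the least second moment among mixtures that give weight $n/(n+k)$ to the uniform distribution. Lemma A.1 shows that

$$\sigma_*^2/2\le V_m\le\min\{\sigma^2,\ (n/k)\,\sigma_*^2\}.\tag{3}$$

Throughout, $\Lambda=2+\log_2(n+1)$.

## 3. Algorithm

We start from the proximal method of multipliers (Rockafellar, 1976). It keeps a point $x$ and multipliers $y_i$ that track $\gamma g_i^*$, where $\gamma$ is a step size. We give component $i$ a weight $w_i\ge1$, and for $u\in\mathbb R^d$ define

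$$z_i(u)=u-\operatorname{prox}_{(\gamma/w_i)f_i}(u+y_i/w_i),\qquad g_i(u)=y_i+w_iz_i(u),$$
$$G(u)=\gamma n\mu\,u+\sum_ig_i(u).$$

Then $g_i(u)\in\gamma\,\partial f_i(u-z_i(u))$. An exact step would solve $u-x+G(u)=0$ and move to $(u,(g_i(u))_i)$. We only ask for a point $u$ with

$$\|u-x+G(u)\|\le\tfrac12\|G(u)\|,\tag{4}$$

which we find by sampling indices in proportion to $w_i$.

With fixed weights, the error of this method scales with $\sum_i\|g_i^*\|^2/w_i$, and the cost of a step scales with $\sum_iw_i$. We would like to use the minimizer in (2), but it depends on the solution. Raising $w_i$ whenever $y_i$ is large is not enough by itself, since large multipliers can be transient and can pass from one component to another.

Our rule is to double $w_i$ when $\|y_i\|$ exceeds a threshold $rw_i$, and at the same moment to *reset $y_i$ to zero*. The reset permanently removes at least $r^2w_i$ from the Lyapunov function, which bounds the total weight. It also adds a cross term of order $r\gamma\|g_i^*\|$. This term is linear in $\|g_i^*\|$, and it is the source of $\sigma_*$. Finally, we damp long steps so that no multiplier jumps far beyond its threshold.

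**Algorithm 1** $\mathrm{Stage}(x_0,R,m)$

> **Parameters:** $k=\min\{m,n\}$, $\ \gamma=16/(\mu nm)$, $\ r=2R/\sqrt k$, $\ \rho=4R/\sqrt m$
>
> **Initialization:** $x=x_0$, and $y_i=0$, $w_i=1$ for all $i$
>
> **for** $t=1,\dots,m$ **do**
> 1. Find $u_t$ satisfying (4). Evaluate $G,z_i,g_i$ at $u_t$.
> 2. Set $E_t=\|G\|^2+\sum_iw_i\|z_i\|^2$ and $\alpha_t=\rho/(2\max\{\rho,\sqrt{E_t}\})$.
> 3. Set $x\leftarrow x-\alpha_tG$, and $y_i\leftarrow y_i+\alpha_tw_iz_i$ for all $i$.
> 4. For each $i$ with $\|y_i\|>rw_i$, set $y_i\leftarrow0$ and $w_i\leftarrow2w_i$.
> 5. If $\sum_iw_i>n+k$, abort and return $x_0$.
>
> **return** $\hat x=\sum_t\alpha_tu_t/\sum_t\alpha_t$

RPS runs $S$ stages, starting from $x^{(0)}=0$ and a bound $R_0\ge\|x^*\|$. With $R_j=2^{-j}R_0$, it takes $x^{(j+1)}$ to be the projection of $\mathrm{Stage}(x^{(j)},R_j,m)$ onto the ball of radius $R_j$ around $x^{(j)}$.

In general the multipliers take $O(nd)$ memory. For a linear model $f_i(x)=\ell_i(\langle a_i,x\rangle)$, each $y_i$ is a multiple of $a_i$ and each oracle call is a scalar problem. The memory overhead is then $O(n+d)$.

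## 4. Theory

For a reference point $(x',y')$, we use the Lyapunov function

$$\Phi=\|x-x'\|^2+\sum_i\frac{\|y_i\|^2-2\langle y_i,y_i'\rangle}{w_i}.\tag{5}$$

This is the usual weighted squared distance without the term $\sum_i\|y_i'\|^2/w_i$, whose initial value would bring in $\sigma^2$. Proofs for this section are in Appendices B and C.

### 4.1. Intermediate lemmas

The first lemma bounds the cost of a round.

**Lemma 4.1.** *If $\sum_iw_i\le2n$, a point satisfying (4) can be found with $O(n\log n)$ oracle calls in expectation.*

The second accounts for the resets. With $G,g_i,z_i$ evaluated in round $t$, define

$$\Gamma_t(x',y')=\langle G,u_t-x'\rangle-\sum_i\langle g_i-y_i',z_i\rangle,\qquad\psi(b)=\min\{2b^2,4rb\}.$$

**Lemma 4.2.** *Consider Algorithm 1 after step 4 of any round $T$, and let $J$ be the number of rounds so far with $E_t>\rho^2$. For all $(x',y')$ simultaneously,*

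$$2\sum_{t\le T}\alpha_t\Gamma_t(x',y')+\frac{\rho^2}4J+\frac{r^2}2\sum_i(w_i-1)\le\|x_0-x'\|^2+\Lambda\sum_i\psi(\|y_i'\|).$$

The third says that a stage halves the distance to the solution until that distance reaches the level

$$\delta(s)=\frac{184\,\Lambda}{\mu m}\sqrt{\frac{V_m(s)}n}.\tag{6}$$

**Lemma 4.3.** *If $R\ge\max\{\|x_0-x^*\|,\delta(s^*)\}$, then Algorithm 1 does not abort and $\|\hat x-x^*\|\le R/2$. If moreover the $f_i$ are differentiable and $\hat s=(\|\nabla f_i(\hat x)\|)_i$, then*

$$F(\hat x)-F(x^*)\le\frac\mu{16}\big(3R^2+\delta(\hat s)^2\big).$$

### 4.2. Main results

**Theorem 4.4.** *For all $m,S\ge1$, RPS makes $O(Snm\log n)$ oracle calls in expectation, and with probability one*

$$\|x^{(S)}-x^*\|\le\max\{2^{-S}R_0,\ 3\delta(s^*)\}.$$

The algorithm uses no information about $s^*$. The proof uses only the maximal monotonicity of $\partial f_i$, so the theorem also holds for monotone inclusions, with resolvents in place of proximal operators.

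For the converse, let $\mathcal P(s)$ be the set of problems (1), in any dimension, whose components are differentiable and for which $s^*\le s$ entrywise after some permutation.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Consider any randomized algorithm that makes at most $nm$ oracle calls. In each case below, there is a problem in the stated class on which its output satisfies, with probability at least $1/2$,*

$$\|\hat x-x^*\|^2\ge\frac c{\Lambda^3}\cdot\frac U{\mu^2nm^2}.$$

*(a) The class is $\mathcal P(s)$, where $s_1=s_2\ge s_3\ge\dots\ge s_n\ge0$, and $U=\sigma_*^2(s)+\frac1n\sum_{i\ge200m}s_i^2$.*

*(b) The class is as in (a), the algorithm is oblivious, and $U=\sigma^2(s)$.*

*(c) The class is $\bigcup_{s\in\mathcal S}\mathcal P(s)$, where $\mathcal S\subset\mathbb R_+^n$ is compact, convex and permutation invariant, and $U=\max_{s\in\mathcal S}V_m(s)$.*

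The algorithm may know the class. If $s_1>s_2$, parts (a) and (b) apply after lowering $s_1$ to $s_2$.

Part (a) holds for each such vector $s$, however sparse. Suppose that only two components have nonzero gradients at the optimum. An algorithm that knew which two could discard the others. In our construction the remaining components form decoys that look exactly like the important pair. Their gradients vanish at the optimum only because of a term that stays hidden until the problem is nearly solved.

Together, the two theorems determine the minimax error. Below, errors are those attainable with probability $2/3$, and $\tilde\Theta$ allows logarithmic factors in both the budget and the error.

**Corollary 4.6.**

*(i) For $s$ as in Theorem 4.5(a) and $m\ge n$, the minimax squared error over $\mathcal P(s)$ after $m$ passes is*

$$\tilde\Theta\Big(\frac{\sigma_*^2(s)}{\mu^2nm^2}\Big)\ \text{ for all algorithms},\qquad\tilde\Theta\Big(\frac{\sigma^2(s)}{\mu^2nm^2}\Big)\ \text{ for oblivious algorithms}.$$

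*(ii) For $\mathcal S$ as in Theorem 4.5(c) and every $m$, it is $\tilde\Theta(\max_{\mathcal S}V_m/\mu^2nm^2)$.*

*(iii) Let $K=\bar\sigma^2/(\mu^2\varepsilon)$ exceed a large constant times $\Lambda^3$. Over all problems with $\sigma_*(s^*)\le\bar\sigma$, the number of calls needed to reach squared error $\varepsilon$ is $\tilde\Theta(nK^{1/3}+\sqrt{nK})$.*

By (i), the ratio $\sigma^2/\sigma_*^2$ that separates SGD from SRG also separates the best oblivious algorithm from the best adaptive one. By (ii), each pass allows an algorithm to usefully move about $1/n$ of the probability mass, and no more.

## 5. Extension

We now return to smooth problems. In this section only, $F=\frac1n\sum_if_i$ is $\mu$-strongly convex, the $f_i$ are convex and differentiable, and for some $q\in[1,2]$,

$$\Big(\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^q\Big)^{1/q}\le L\|x-x'\|\quad\text{for all }x,x'.\tag{7}$$

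We put $\kappa=L/\mu$. With $q=2$, condition (7) bounds the variance of a control variate estimator under uniform sampling, and the complexity is $\tilde\Theta(n+n^{3/4}\sqrt\kappa)$ (Allen-Zhu, 2018; Zhou & Gu, 2019).

With $q=1$, it bounds the same variance under the ideal sampling distribution, which changes with $(x,x')$. Reducing this case to $q=2$ gives only $n\sqrt\kappa$, the cost of accelerated full-gradient descent.

### 5.1. From moment smoothness to gradient norms

Subtracting $\nabla f_i(x_0)$ from the gradient of each component turns the norms at the optimum into norms of gradient differences. The next lemma controls these. Let $D_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$.

**Lemma 5.1.** *Let $A_m=L\,n^{1/q}k^{1/2-1/q}\log(1+2\kappa)$, where $k=\min\{m,n\}$. For all $x,x'$,*

$$V_m\big((\|\nabla f_i(x)-\nabla f_i(x')\|)_i\big)\le A_m\Big(D_F(x,x')+\frac\mu2\|x-x'\|^2\Big).$$

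This leads to the following method, RPS+. Let $m$ be the least positive integer with $\mu nm^2\ge(184\Lambda)^2A_m$. Given $x_0$ and $\Delta\ge F(x_0)-\min F$, consider $P(x)=F(x)+\frac\mu2\|x-x_0\|^2$. Up to an additive constant,

$$P(x)=\frac\mu2\Big\|x-x_0+\frac{\nabla F(x_0)}\mu\Big\|^2+\frac1n\sum_i\big(f_i(x)-\langle\nabla f_i(x_0),x\rangle\big),\tag{8}$$

which is a translate of (1). RPS+ runs $\mathrm{Stage}(x_0,\sqrt{\Delta/\mu},m)$ on (8), replaces $(x_0,\Delta)$ by $(\hat x,6\Delta/7)$, and repeats.

### 5.2. Analysis

**Theorem 5.2.** *Let*

$$\mathcal Q=n^{3/4}\sqrt\kappa+n^{\frac{q+4}{3q+2}}\,\kappa^{\frac{2q}{3q+2}}.$$

*RPS+ finds a point with $F(x)-\min F\le\varepsilon$ using $\tilde O\big((n+\mathcal Q)\log(\Delta/\varepsilon)\big)$ oracle calls in expectation.*

*Conversely, there is an absolute constant $C$ such that the following holds whenever $\mathcal Q\ge Cn$. Every randomized algorithm making at most $\mathcal Q/C$ calls fails, on some problem satisfying (7) and with probability at least $1/2$, to reduce the initial suboptimality by a factor of $10^4$.*

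For $q=1$ we get $\mathcal Q=n\kappa^{2/5}+n^{3/4}\sqrt\kappa$. Once $\kappa\ge n^{5/2}$, a first moment is therefore as good as a second. For smaller $\kappa$, the optimal number of passes is $\kappa^{2/5}$. The proofs are in Appendix D.

## 6. Related work

Three lines of work are closest to ours. The first is importance sampling for stochastic gradient methods. The distributions used there are either computed from global constants (Needell et al., 2014; Zhao & Zhang, 2015) or learned during the run (Borsos et al., 2018; El Hanchi et al., 2022; Zhao et al., 2022). The guarantees rely on smoothness or bounded gradients. Recent work on generalized smoothness (Rudomanov et al., 2026) relaxes these conditions but still constrains each component globally.

The second consists of randomized splitting and dual coordinate methods (Defazio, 2016; Qu & Richtárik, 2016; Chambolle et al., 2018). For nonsmooth problems, their bounds involve a squared Euclidean norm of the dual solution, weighted by a sampling distribution fixed in advance. We know of no earlier method that attains $\sigma_*$ for general convex components, and of no earlier lower bound for each vector of norms at the optimum.

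The third is the work of Carmon et al. (2021), who show that about $\varepsilon^{-2/3}$ passes are necessary and sufficient to minimize a maximum of Lipschitz functions. The term $nK^{1/3}$ in Corollary 4.6 has the same exponent. Their upper bound uses the stability of softmax weights on small balls, which comes from the Lipschitz assumption. Our lower bounds build on their chains with randomly assigned links and on the hidden directions of Woodworth & Srebro (2016). The decoy construction is new to our knowledge.

Several parts of our algorithm are borrowed. The inexact, relaxed proximal step follows Solodov & Svaiter (1999) and Eckstein & Svaiter (2009). Doubling the weights of violated constraints goes back to Clarkson (1995). Restarting with a doubled parameter is used in unconstrained online learning (Streeter & McMahan, 2012). The inner solver is SVRG (Johnson & Zhang, 2013), and the shrinking balls follow Juditsky & Nesterov (2014).

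## 7. Conclusion

We showed that the gradient norms at the optimum govern the minimax complexity of regularized convex finite sums, and that adaptive sampling replaces their mean square by their squared mean. Our bounds match up to logarithmic factors, and the lower bounds require high dimension.

Two questions remain. First, for an individual, very concentrated vector $s$ and $m<n$, there is a gap between Theorem 4.4 and Theorem 4.5(a). Second, our upper bounds use proximal operators, and we do not know whether the rate in Theorem 5.2 is attainable with gradients alone.

# Supplementary material

## A. Preliminaries

**Lemma A.1.** *Let $k=\min\{m,n\}$.*

*(i) The function $\sqrt{V_m}$ is monotone, homogeneous and subadditive on $\mathbb R_+^n$.*

*(ii) The inequalities (3) hold.*

*(iii) $V_m\le jV_{jm}$ for every integer $j\ge1$.*

*(iv) $\sum_i\psi(s_i)\le4nV_m(s)+4r\sqrt{2knV_m(s)}$.*

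*Proof.* (i) Monotonicity and homogeneity are clear. Since $s^2/w$ is jointly convex, $V_m$ is convex. So $\sqrt{V_m}$ is the gauge of the convex set $\{V_m\le1\}$.

(ii) By Cauchy–Schwarz, $(\sum_is_i)^2\le2n\sum_is_i^2/w_i$ for every feasible $w$. For the upper bounds, take $w_i=1$ and $w_i=1+ks_i/\sum_js_j$.

(iii) If $w$ is feasible for $jm$, then $w'=1+(w-1)/j$ is feasible for $m$, and $w'\ge w/j$.

(iv) Let $w$ attain (2). If $w_i\le2$, then $\psi(s_i)\le4s_i^2/w_i$. The other indices satisfy $w_i\le2(w_i-1)$, so their total weight is at most $2k$. By Cauchy–Schwarz, their $s_i$ sum to at most $\sqrt{2knV_m(s)}$. □

## B. Analysis of RPS

Write $\beta=\gamma n\mu=16/m$.

*Proof of Lemma 4.1.* Put $g_0(u)=(1+\beta)u-x$, $w_0=1+\beta$ and $W=\sum_{i=0}^nw_i\le2n+17$. Let

$$H(u)=\sum_{i=0}^ng_i(u)=u-x+G(u).$$

The identity minus a proximal operator is firmly nonexpansive. Hence for all $i\ge0$,

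$$\|g_i(u)-g_i(v)\|^2\le w_i\langle g_i(u)-g_i(v),u-v\rangle.$$

So $H$ is $W$-Lipschitz and $1$-strongly monotone. Let $u^\circ$ be its zero and put $e(u)=\langle H(u),u-u^\circ\rangle$. Then $\|u-u^\circ\|^2\le e(u)\le W\|u-u^\circ\|^2$.

We run SVRG from $x$. An epoch starts at a snapshot $\tilde u$, computes $H(\tilde u)$, and stops if $\tilde u$ satisfies (4). Otherwise it takes $T=\lceil13W\rceil$ steps

$$u\leftarrow u-\eta\Big[\frac W{w_i}\big(g_i(u)-g_i(\tilde u)\big)+H(\tilde u)\Big],\qquad\eta=\frac1{5W},$$

with $i$ drawn with probability $w_i/W$. The next snapshot $u'$ is drawn uniformly from the $T$ points at which steps were taken.

Let $\zeta_i(u)=\frac W{w_i}(g_i(u)-g_i(u^\circ))$. Then $\mathbb E\zeta_i(u)=H(u)$ and $\mathbb E\|\zeta_i(u)\|^2\le We(u)$. The bracket equals $\zeta_i(u)-(\zeta_i(\tilde u)-H(\tilde u))$, so it has mean $H(u)$ and second moment at most $2W(e(u)+e(\tilde u))$. Each step therefore changes $\|u-u^\circ\|^2$ by at most $-\frac85\eta e(u)+\frac25\eta e(\tilde u)$ in expectation. Summing over the epoch,

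$$\tfrac85\eta T\,\mathbb Ee(u')\le\big(1+\tfrac25\eta T\big)e(\tilde u).$$

Since $\eta T\ge13/5$, we get $\mathbb Ee(u')\le e(\tilde u)/2$.

Let $a=\|x-u^\circ\|$. If $a=0$, then $x$ satisfies (4). Otherwise, any $u$ with $\|u-u^\circ\|\le a/(4W)$ has $\|H(u)\|\le a/4$ and $\|G(u)\|\ge\|u-x\|-\|H(u)\|\ge a/2$, so it satisfies (4). By Markov's inequality, the method is still running after $j$ epochs with probability at most $16W^32^{-j}$. The expected number of epochs is thus $O(\log n)$, and each costs $O(n)$ calls. □

*Proof of Lemma 4.2.* Step 3 changes $\Phi$ by

$$-2\alpha_t\Big[\langle G,x-x'\rangle-\sum_i\langle z_i,y_i-y_i'\rangle\Big]+\alpha_t^2E_t.$$

Since $y_i=g_i-w_iz_i$, the bracket equals $\Gamma_t+\langle G,x-u_t\rangle+\sum_iw_i\|z_i\|^2$. By (4), $\langle G,x-u_t\rangle\ge\|G\|^2/2$, so the bracket is at least $\Gamma_t+E_t/2$. As $\alpha_t\le1/2$, the change in $\Phi$ is at most

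$$-2\alpha_t\Gamma_t-\tfrac12\alpha_tE_t.$$

When $E_t>\rho^2$, we have $\frac12\alpha_tE_t=\frac14\rho\sqrt{E_t}\ge\rho^2/4$.

Now put $a_i=\|y_i\|/w_i$. At the start of a round, $a_i\le r$. Step 3 increases $a_i$ by at most $\alpha_t\|z_i\|\le\alpha_t\sqrt{E_t}\le\rho/2\le r$. So $a_i\le2r$ at all times. Using $w_i\ge1$, the $i$-th summand of (5) is at least

$$w_ia_i^2-2a_i\|y_i'\|\ \ge\ \tfrac12w_ia_i^2-\big(2a_i\|y_i'\|-\tfrac12a_i^2\big)\ \ge\ \tfrac12w_ia_i^2-\psi(\|y_i'\|).\tag{9}$$

A reset occurs only when $a_i>r$. It sets this summand to zero and increases the weight by $w_i$. By (9), it changes $\Phi$ by at most $\psi(\|y_i'\|)-\frac12r^2w_i$.

Just before the $j$-th reset of index $i$, we have $2^{j-1}=w_i\le n+1$, because the algorithm has not aborted. Each index is therefore reset at most $\Lambda-1$ times. Initially $\Phi=\|x_0-x'\|^2$, and by (9) its final value is at least $-\sum_i\psi(\|y_i'\|)$. Adding up all the changes proves the lemma. □

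*Proof of Lemma 4.3.* For any $s$, put $X=\gamma\sqrt{nV_m(s)}$. Lemma A.1(iv), Young's inequality and $\Lambda\ge2$ give

$$\Lambda\sum_i\psi(\gamma s_i)\le4\Lambda X^2+8\sqrt2\,\Lambda RX\le\frac{R^2}2+66\Lambda^2X^2\le\frac{R^2+\delta(s)^2}2.\tag{10}$$

Apply Lemma 4.2 with $x'=x^*$ and $y_i'=\gamma g_i^*$. By (10), its right side is at most $2R^2$. Write $x_i=u_t-z_i$, so that $g_i\in\gamma\,\partial f_i(x_i)$. Since $\beta x^*+\sum_iy_i'=0$, monotonicity gives

$$\Gamma_t=\beta\|u_t-x^*\|^2+\sum_i\langle g_i-y_i',x_i-x^*\rangle\ge\beta\|u_t-x^*\|^2.$$

All three terms on the left of Lemma 4.2 are thus nonnegative, and each is at most $2R^2$.

- The third gives $\sum_i(w_i-1)\le k$, so the algorithm never aborts.
- The second gives $J\le m/2$, so $\sum_t\alpha_t\ge m/4$.
- The first, with Jensen's inequality, gives $\|\hat x-x^*\|^2\le4R^2/(\beta m)=R^2/4$.

For the second claim, take $x'=x^*$ and $y_i'=\gamma\nabla f_i(\hat x)$. Then

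$$\Gamma_t=\beta\langle u_t,u_t-x^*\rangle+\sum_i\big[\langle g_i,x_i-x^*\rangle+\langle y_i',u_t-x_i\rangle\big].$$

The first term is at least $\frac\beta2(\|u_t\|^2-\|x^*\|^2)$. Using convexity twice,

$$\langle g_i,x_i-x^*\rangle\ge\gamma\big(f_i(x_i)-f_i(x^*)\big)\ge\gamma\big(f_i(\hat x)-f_i(x^*)\big)+\langle y_i',x_i-\hat x\rangle.$$

The resulting terms $\langle y_i',u_t-\hat x\rangle$ sum to zero with the weights $\alpha_t$. By Jensen's inequality,

$$2\sum_t\alpha_t\Gamma_t\ge2\gamma n\cdot\frac m4\big(F(\hat x)-F(x^*)\big)=\frac8\mu\big(F(\hat x)-F(x^*)\big).$$

By Lemma 4.2 and (10), the left side is at most $(3R^2+\delta(\hat s)^2)/2$. □

*Proof of Theorem 4.4.* Step 5 ensures that $\sum_iw_i\le2n$ at the start of every round, so Lemma 4.1 gives the cost.

As long as $R_j\ge\delta(s^*)$, Lemma 4.3 and induction give $\|x^{(j+1)}-x^*\|\le R_{j+1}$. The projection does not increase this distance, because its ball contains $x^*$. Suppose that $j<S$ is the first index with $R_j<\delta(s^*)$. Then $\|x^{(j)}-x^*\|\le R_j$, and all later stages together move the iterate by at most $2R_j$. □

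*Proof of Corollary 4.6.* For the upper bounds, let $R_0$ be the largest value of $\sigma_*/\mu$ over the class and take $S=O(\log(nm))$. Stop RPS once it has used three times our bound on its expected cost, and apply (3).

For the oblivious upper bound, set $r=\infty$. Then $w\equiv1$ and $\psi(b)=2b^2$, so the same proof applies with $\sigma^2$ in place of $V_m$. The calls consist of full sweeps and blocks of uniform samples. Inserting dummy calls makes these alternate in a fixed pattern.

The lower bounds are Theorem 4.5. For (iii), the maximum of $V_m$ over $\{\sigma_*\le\bar\sigma\}$ is at most $n\bar\sigma^2/k$ by (3). It is at least $n\bar\sigma^2/(k+1)$, its value at $(n\bar\sigma,0,\dots,0)$. It remains to solve $m^2\min\{m,n\}=K$. □

## C. Lower bounds

We take $\mu=1$ and rescale at the end. In this appendix, $k$ is a free parameter.

### C.1. Construction

Put $M=200m$. We use $B$ chains of length $M$, and write $N=BM$. Chain $b$ has a *pool* $I_b\subseteq[n]$, and all pools have the same size $\ell\ge2$.

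The space is a product of $N$ copies of $\mathbb R^D$, indexed by $(b,j)\in[B]\times[M]$. For each $(b,j)$, independently draw a uniform unit vector $v_{b,j}$ in the corresponding copy and a uniform *owner* $o_{b,j}\in I_b$. Write $\xi_{b,j}=\langle v_{b,j},x\rangle$ and $\xi_{b,0}=1$.

Fix $0<\nu\le1/(160M\sqrt N)$ and a stiffness $\lambda>0$. Let $\varphi$ and $\chi$ vanish on $(-\infty,0]$, with $\varphi'(a)=\min\{\lambda a,100N\}$ and $\chi'(a)=\min\{a,1\}$ for $a\ge0$. Put

$$\theta(x)=4\sqrt N+\chi(\|x\|-3\sqrt N).$$

This function is convex, satisfies $\theta(x)\ge\|x\|$, and is constant on the ball of radius $3\sqrt N$. Its gradient is bounded and Lipschitz, uniformly in $D$. The *link* $(b,j)$ is the function

$$\varphi\big(\xi_{b,j-1}-\xi_{b,j}-\nu\theta(x)\big).$$

We use two versions of the problem.

- In the *plain* version, $\lambda=4M^2$ and $\omega=100N^2\nu$.
- In the *decoy* version, $B\ge2$, $\lambda=800NM$ and $\omega=100N(N\nu+2/\sqrt N)$. We draw $b^*\in[B]$ uniformly, and let $\bar\xi$ be the mean of the $N-M$ coordinates $\xi_{b,j}$ with $b\ne b^*$ and $j\ge1$. The index $o_{b^*,M}$ owns one more term, the *lever*
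$$\varphi\big(10\,\xi_{b^*,M}-\bar\xi-2\theta(x)/\sqrt N\big).$$

In both versions,

$$f_i=n\big(\omega\theta+\text{the sum of the terms owned by }i\big).$$

The map $(a,a')\mapsto\varphi(a-a')+100Na'$ is convex, and it is nondecreasing in $a'$. By the choice of $\omega$, each $f_i$ is therefore convex and differentiable. It remains so if any owned terms are deleted.

**Lemma C.1.** *Let $n_i$ be the number of links owned by $i$. In both versions, $\|x^*\|\le2\sqrt N$ and every $\xi_{b,j}(x^*)\ge1/2$.*

*In the plain version, $s_i^*\le2nM\sqrt{n_i}$. In the decoy version, $s_i^*\le62nN\sqrt{n_i}$, and $s_i^*=0$ for $i\notin I_{b^*}$.*

*Proof.* Replace $\theta$ by the constant $4\sqrt N$. The resulting convex function agrees with $F$ on the ball of radius $3\sqrt N$. We show that its minimizer lies in the interior of this ball, and so equals $x^*$.

Call the value of $\varphi'$ in a term its *tension*. A link with tension $t<100N$ has

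$$\xi_{b,j-1}-\xi_{b,j}\le t/\lambda+1/(40M).\tag{11}$$

We also use that the difference operator along the chains has norm at most $2$.

*Plain version.* The chains decouple. Comparing with the point where all coordinates equal $1$ gives $\sum_j\xi_{b,j}^2\le M$ at the minimizer. By stationarity, the tension of link $(b,j)$ is $\sum_{l\ge j}\xi_{b,l}\le M$. By (11), each coordinate is at most $1/(2M)$ below the previous one. The claims follow.

*Decoy version.* First delete the links of all chains $b\ne b^*$. Compare with the point whose coordinates are $1$ on chain $b^*$ and $2$ elsewhere. All remaining terms vanish there, so the minimizer has norm at most $2\sqrt N$. In particular $\sum|\xi_{b,j}|\le2N$.

Let $t_*$ be the tension of the lever. By stationarity, every coordinate outside chain $b^*$ equals $t_*/(N-M)$, so $t_*\le2N$. The tension of link $(b^*,j)$ is $\sum_{l\ge j}\xi_{b^*,l}+10t_*\le20N$. By (11), $\xi_{b^*,j}\ge0.95$ for all $j$.

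The lever satisfies $10\xi_{b^*,M}-\bar\xi-8\le t_*/\lambda\le1/400$, so $\bar\xi>1$. All coordinates outside chain $b^*$ equal $\bar\xi$. Every deleted link therefore has a negative argument, and restoring these links does not move the minimizer. Finally, $s_i^*\le n(40N\sqrt{n_i}+22N)$, where the last term is present only for the owner of the lever, which has $n_i\ge1$. □

### C.2. The chains are revealed slowly

We run the algorithm against a simulated oracle. It keeps counters $\tau_b$, initially zero, and calls $(b,j)$ *revealed* if $j\le\tau_b$. It handles a call to index $i$ in two steps.

1. For every $b$ with $i\in I_b$, it increments $\tau_b$ for as long as $\tau_b<M$ and $o_{b,\tau_b+1}=i$.
2. It answers for the function obtained from $f_i$ by deleting the lever and all unrevealed links.

The simulated run does not depend on $b^*$. Let $Q_b$ be the number of its calls to indices in $I_b$.

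**Lemma C.2.** *Suppose that $\sum_b\mathbb EQ_b\le2B\ell m$ and that $D$ is large enough. Then, against the true oracle, the output satisfies $\|\hat x-x^*\|^2\ge N/32$ with probability at least $0.72$.*

*Proof.* **Counting revealed links.** Call each test "$o_{b,\tau_b+1}=i$" a guess. A call produces at most one failed guess per chain, so chain $b$ receives at most $Q_b+\tau_b$ guesses in total.

Let $h=\lfloor\ell/2\rfloor$. At most $Q_b/h$ links of chain $b$ are revealed after $h$ or more failures. A guess at a link with fewer than $h$ earlier failures succeeds with conditional probability at most $1/(h+1)$. Therefore

$$\mathbb E\tau_b\le\frac{\mathbb EQ_b}h+\frac{\mathbb EQ_b+\mathbb E\tau_b}{h+1},$$

which gives $\mathbb E\tau_b\le3\,\mathbb EQ_b/h\le9\,\mathbb EQ_b/\ell$. So $\mathbb E\sum_b\tau_b\le18Bm=0.09N$.

By Markov's inequality, $\sum_b\tau_b>N/2$ has probability at most $0.18$. In the decoy version, $\tau_{b^*}=M$ has probability at most $0.09$, because $b^*$ is independent of the run.

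**Hidden directions.** Call a point $x$ *blind* if $|\langle v_{b,j},x\rangle|\le\nu\|x\|/2$ for all currently unrevealed $(b,j)$. Until $(b,j)$ is revealed, the simulated run does not depend on $v_{b,j}$. By Chebyshev's inequality and a union bound, all returned proximal points and the output are blind, except with probability $4N(nm+1)/(\nu^2D)$. We choose $D$ to make this at most $0.01$.

**The simulation is exact.** Assume that none of these three bad events occurs. Consider a call to $i$ with returned point $x$.

An unrevealed link $(b,j)$ owned by $i$ has $j\ge\tau_b+2$, so both of its directions are unrevealed. Its argument at $x$ is at most $\nu\|x\|-\nu\theta(x)\le0$. Since $N-M\ge N/2$, the argument of the lever is at most

$$\big(5\nu+\sqrt{2/N}\big)\|x\|-2\theta(x)/\sqrt N\le0.$$

All deleted terms thus have zero value and gradient at $x$. So $x$ satisfies the optimality condition of the true proximal problem, and the simulated answer is the true one. By induction, the two runs coincide.

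**The error.** If $\|\hat x\|>3\sqrt N$, then $\|\hat x-x^*\|\ge\sqrt N$. Otherwise $\hat x$ has coordinate at most $1/4$ in at least $N/2$ unrevealed directions. In each of them $x^*$ has coordinate at least $1/2$. □

### C.3. Proof of Theorem 4.5

Fix $2\le k\le n$ and $a>0$. We first consider problems in which at most $k$ of the $s_i^*$ are nonzero and all are at most $a$. We show that on one of them, with probability at least $1/2$,

$$\|\hat x-x^*\|^2\ge\frac{c'a^2}{\Lambda\,\mu^2n^2m^2}\times\begin{cases}k&\text{if }k\ge M\text{, or if the algorithm is oblivious,}\\k^2/n&\text{in all cases.}\end{cases}\tag{12}$$

Each $n_i$ is binomial, and $\mathbb P(n_i\ge t)\le2^{-t}$ for $t\ge6\,\mathbb En_i$. So with probability at least $0.99$, we have $n_i\le\log_2(100n)\max\{1,\mathbb En_i\}$ for all $i$. On this event, Lemma C.1 bounds $\max_is_i^*$ by a deterministic number $H$, computed in each case below.

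Replacing $f_i(x)$ by $\mu t^2f_i(x/t)$, with $t=a/(\mu H)$, gives a problem with parameter $\mu$ and norms at most $a$. By Lemma C.2 and averaging, on some such problem the squared error is at least $Na^2/(32\mu^2H^2)$ with probability at least $1/2$. It remains to choose the pools.

*Case $k\ge M$.* Use the plain version with $B=\lfloor k/M\rfloor$ and all pools equal to $[n]$. Then $Q_b\le nm$ and $k/2\le N\le k$. At most $k$ indices own links, and $\mathbb En_i\le1$. So $H^2=O(n^2M^2\Lambda)$, and $N/H^2=\Omega(k/n^2m^2\Lambda)$.

*Case $k<M$, oblivious algorithm.* Use the plain version with $B=1$, and let the pool be a uniformly random $k$-subset of $[n]$. By obliviousness, $\mathbb EQ_1\le km$. The proof of Lemma C.2 applies after conditioning on the pool and averaging. Here $N=M$ and $\mathbb En_i=M/k$ within the pool. So $H^2=O(n^2M^3\Lambda/k)$, and again $N/H^2=\Omega(k/n^2m^2\Lambda)$.

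*Case $k<M$, arbitrary algorithm.* Take $B=\lfloor n/k\rfloor$ disjoint pools of size $k$, so that $\sum_bQ_b\le nm\le2Bkm$. Use the decoy version if $B\ge2$, and the plain version otherwise. Only one pool has nonzero norms, and $H^2=O(n^2N^2M\Lambda/k)$. Since $N\le nM/k$, we get $N/H^2=\Omega(k^2/n^3m^2\Lambda)$.

This proves (12). Now let $s$ be sorted with $s_1=s_2$. Taking $a=s_k$ gives problems in $\mathcal P(s)$. Because $\sum_{i\le n}1/i\le\Lambda$, we have for every $j$

$$\sum_is_i\le\Lambda\max_{k\ge2}ks_k,\qquad\sum_{i\ge j}s_i^2\le\Lambda\max_{k\ge\max\{j,2\}}ks_k^2.\tag{13}$$

Choosing the best $k$ in (12) gives (a), with $j=M$, and (b), with $j=1$.

For (c), let $s\in\mathcal S$ be a sorted maximizer of $V_m$, which we may assume is nonzero. Put $j=\min\{M,n\}$. Let $s'$ be obtained from $s$ by replacing its $j$ largest entries by their mean. By convexity and symmetry, $s'\in\mathcal S$.

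Take $w_i=1+s_i/s_1'$ for $i\le j$, and $w_i=1$ otherwise. These weights show that $V_M(s)\le\sigma^2(s')$. The first $j$ entries of $s'$ are equal, so Lemma A.1(iii) and (13) give

$$V_m(s)\le200\,\sigma^2(s')\le\frac{200\Lambda}n\max_{k\ge j}k\,s_k'^2.$$

If $k\ge j$, then either $k\ge M$ or $k=n=k^2/n$. In both cases (12) holds with the factor $k$, which proves (c). □

## D. Analysis of RPS+

*Proof of Lemma 5.1.* Convolution with a common mollifier preserves convexity and (7), and the claimed inequality passes to the limit. We may therefore assume that the $f_i$ are twice continuously differentiable. Put $a=Ln^{1/q}k^{1/2-1/q}$ and $v=x-x'$.

Let $H_i$ be the Hessian of $f_i$ at some fixed point. By (7), $\sum_i\|H_iu\|^q\le nL^q\|u\|^q$ for all $u$. Let $I$ index the $k$ largest operator norms $\|H_i\|$, and choose unit vectors $u_i$ with $\|H_iu_i\|=\|H_i\|$.

Put $u=\sum_{i\in I}\epsilon_iu_i$, with independent uniform signs $\epsilon_i$. Jensen's inequality, conditionally on $\epsilon_i$, gives $\mathbb E\|H_iu\|^q\ge\|H_i\|^q$ for $i\in I$. Also $\mathbb E\|u\|^q\le k^{q/2}$. Hence

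$$\frac1k\sum_{i\in I}\|H_i\|\le\Big(\frac1k\sum_{i\in I}\|H_i\|^q\Big)^{1/q}\le a.$$

Take $w_i=1+\|H_i\|/a$ for $i\in I$, and $w_i=1$ otherwise. These weights are feasible in (2), and $\|H_i\|\le aw_i$ for every $i$. Since $H_i\succeq0$, we have $\|H_iv\|^2\le\|H_i\|\langle H_iv,v\rangle$. It follows that

$$V_m\big((\|H_iv\|)_i\big)\le a\cdot\frac1n\sum_i\langle H_iv,v\rangle.$$

We now integrate along the segment from $x'$ to $x$. Let $h(t)=\langle\nabla^2F(x'+tv)v,v\rangle$, which is at most $L\|v\|^2$. By Lemma A.1(i), the left side of the lemma is at most $a\big(\int_0^1\sqrt h\big)^2$. By Cauchy–Schwarz,

$$\Big(\int_0^1\sqrt h\Big)^2\le\int_0^1\frac{dt}{1-t+\frac1{2\kappa}}\cdot\int_0^1\Big(1-t+\frac1{2\kappa}\Big)h(t)\,dt\le\log(1+2\kappa)\Big(D_F(x,x')+\frac\mu2\|v\|^2\Big).\qquad\square$$

*Proof of Theorem 5.2.* **Upper bound.** Consider one stage. Let $x_P$ minimize $P$, and put

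$$e(x)=P(x)-P(x_P)=D_F(x,x_P)+\frac\mu2\|x-x_P\|^2.$$

Then $e(x_0)\le\Delta$. As $P$ is $2\mu$-strongly convex, $\|x_0-x_P\|^2\le\Delta/\mu=R^2$.

The gradient norms of the components in (8) are $s_i(x)=\|\nabla f_i(x)-\nabla f_i(x_0)\|$. By Lemmas 5.1 and A.1(i),

$$V_m(s(x_P))\le A_m\Delta,\qquad V_m(s(\hat x))\le2A_m\big(\Delta+e(\hat x)\big).$$

Our choice of $m$ gives $\delta(s)^2\le V_m(s)/(\mu A_m)$ for all $s$. So Lemma 4.3 applies and yields $e(\hat x)\le\frac1{16}(5\Delta+2e(\hat x))$, that is, $e(\hat x)\le5\Delta/14$.

Evaluate $P$ at the midpoint of $x_0$ and the minimizer of $F$. By strong convexity, $P(x_P)-\min F\le\Delta/2$. Hence

$$F(\hat x)-\min F\le P(\hat x)-\min F\le6\Delta/7.$$

By Lemma 4.1, a stage costs $O(nm\log n)$ calls in expectation. Up to logarithmic factors, the condition defining $m$ is

$$m^2\min\{m,n\}^{1/q-1/2}\ge\kappa\,n^{1/q-1}.\tag{14}$$

The least real solution of (14) is the larger of $(\kappa n^{1/q-1})^{2q/(3q+2)}$ and $\sqrt\kappa/n^{1/4}$. This is within a factor of $2$ of $\mathcal Q/n$.

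**Lower bound.** Use the plain version of Appendix C with $B=1$ and pool $[n]$. Let $t(x)\in\mathbb R^M$ be the vector of tensions, and let $t^{(i)}(x)$ be its restriction to the links owned by $i$. With $O(\nu)$ terms that are uniform in $D$ and in the random choices,

$$\|t(x)-t(x')\|\le(2\lambda+O(\nu))\|x-x'\|,$$
$$\|\nabla f_i(x)-\nabla f_i(x')\|\le2n\|t^{(i)}(x)-t^{(i)}(x')\|+O(\nu)\|x-x'\|.$$

At most $\min\{M,n\}$ indices own links. By Hölder's inequality, (7) holds with constant $16M^2n^{1-1/q}\min\{M,n\}^{1/q-1/2}+O(\nu)$.

Now add $\frac12\|x\|^2$ to each $f_i$. This gives an equivalent oracle and a problem of the form considered in Section 5, with $\mu=1$. For small $\nu$ it satisfies (7) with $L=\kappa$, provided that

$$18M^2n^{1-1/q}\min\{M,n\}^{1/q-1/2}\le\kappa.$$

Compare this with (14). If $\mathcal Q\ge Cn$ for a large enough constant $C$, it holds for $M=200m$ with $m=\lceil\mathcal Q/(Cn)\rceil$.

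Start from $x_0=0$, where only the first link is nonzero and $\theta$ is minimal. Then $F(x_0)-\min F\le\varphi(1)\le100M$. By Lemma C.2 and strong convexity, the output has suboptimality at least $M/64$ with probability at least $0.72$. Averaging over the construction gives a fixed problem with the claimed property. □
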